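\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\W}{\mathbb W}
\newcommand{\F}{\mathscr F}
\newcommand{\EE}{\mathscr E}
\newcommand{\Pb}{\mathscr P}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\vv}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{\bf Talagrand Inequality on Infinite Horizon Free Path Space and Application to Non-Degenerate Stochastic Reaction Diffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a Harris type argument, the Talagrand inequality on the free path space of a Markov process on a geodesic space is carried from the time interval $[0,1]$ to $[0,\infty)$. No contraction is assumed. We require Lipschitz dependence on the starting point, a locally Lipschitz coupling by change of measure, and a uniform bound on the mean distance between two independent copies of the process.

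The result is applied to stochastic reaction diffusion equations on $[0,1]$ with Dirichlet boundary condition and space-time white noise, where the drift is locally Lipschitz and one-sided Lipschitz, and the noise coefficient is bounded, Lipschitz and bounded away from zero. For these equations the inequality holds in the uniform distance, with a constant independent of the time horizon and of the starting point, if and only if the variance of the solution is bounded uniformly in time and in the starting point. It then holds for a random initial value exactly when it holds for the initial distribution. This covers the Allen--Cahn equation with any positive noise intensity.
\end{abstract}

\section{Introduction}

For a metric space $(E,\rho)$, write $\Pb(E)$ for the set of its Borel probability measures. Two elements $\mu,\nu$ of $\Pb(E)$ can be compared through the Wasserstein distance and the relative entropy,
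$$\W_\rho(\nu,\mu):=\inf\big(\E[\rho(\xi,\eta)^2]\big)^{1/2},\qquad H(\nu|\mu):=\int_E\log\frac{\dd\nu}{\dd\mu}\,\dd\nu.$$
The infimum is over all pairs of random variables with laws $\nu$ and $\mu$, and $H(\nu|\mu):=\infty$ unless $\nu\ll\mu$. We say that $\mu$ satisfies the transportation cost inequality (TCI) $T_2(c)$ for $\rho$ if
$$\W_\rho(\nu,\mu)^2\le c\,H(\nu|\mu),\quad \nu\in\Pb(E).$$

Talagrand \cite{T} proved $T_2(2)$ for the standard Gaussian measure in every dimension; see \cite{BG,OV} for the relations with concentration and with other functional inequalities. On path spaces, the TCI was obtained for diffusion processes in \cite{DGW}. For the stochastic reaction diffusion equation
\begin{equation}\label{1.1}
\dd u_t(x)=\tfrac12u_t''(x)\,\dd t+b(u_t(x))\,\dd t+\sigma(u_t(x))\,W(\dd t,\dd x),\quad x\in(0,1),
\end{equation}
with Dirichlet boundary condition and a deterministic initial value, it is due to \cite{KS,SZ1}. Using the split argument of \cite{BWY}, Wang and Zhang \cite{WZ} passed to random initial values. They showed that, for Lipschitz $b$ and bounded Lipschitz $\sigma$, the law of $(u_t)_{t\in[0,T]}$ satisfies a TCI in the uniform distance if and only if the law of $u_0$ does. See \cite{SW} for colored noise and \cite{LSZ} for the equation on the whole line.

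The constants in \cite{SZ1,WZ} come from Gronwall's lemma and grow at least exponentially in $T$. Since $T$ plays the role of the dimension, the main feature of Talagrand's inequality is lost. Constants independent of time are available for dissipative equations; see \cite{DGW} for diffusions and \cite{WuZ} for SPDEs with additive noise in the $L^2$ distance. For multiplicative white noise and the uniform distance, the strongest result known to us is that of Shang and Zhang \cite{SZ2}. It concerns the law at a single time and the invariant measure, and it requires $(b(r)-b(s))(r-s)\le-\alpha(r-s)^2$ with $\alpha$ above a threshold depending on the Lipschitz constant of $\sigma$. This excludes multi-well drifts such as $b(r)=\lambda r-r^3$ with $\lambda>0$. Without global dissipativity, Wasserstein contraction and functional inequalities for the time marginals of diffusions on $\R^d$ are studied in \cite{M1,M2,U}. In particular, \cite{U} derives $\W_2$-contraction of Langevin diffusions from a uniform Poincar\'e inequality.

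In this paper we establish the TCI for the whole trajectory $(u_t)_{t\ge0}$ with a random initial value, in the distance
$$\bigg(\sum_{n=0}^\infty\ \sup_{(t,x)\in[n,n+1]\times[0,1]}|\xi_t(x)-\eta_t(x)|^2\bigg)^{1/2},$$
which dominates the uniform distance on $[0,\infty)\times[0,1]$. Let $b$ be locally Lipschitz and one-sided Lipschitz, and let $\sigma$ be bounded, Lipschitz and bounded away from zero. We show that the equivalence of \cite{WZ} holds on $[0,\infty)$ as soon as $\int_0^1\Var(u_t(x))\,\dd x$ is bounded uniformly in $t$ and in the deterministic initial value. This condition is also necessary for a TCI with a constant independent of the horizon and of the initial value. It holds for every polynomial $b$ of odd degree with negative leading coefficient. If $b(r)-\alpha r$ is bounded, it holds exactly when $\alpha<\pi^2/2$. No relation between the sizes of $b$, $\sigma$ and $\sigma'$ is imposed. In contrast to \cite{WZ,SZ2}, we do need $\sigma$ to be non-degenerate, and the criterion fails for $\sigma=0$.

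The difficulty is that the usual proofs drive two solutions by the same noise, and for a multi-well drift such solutions may separate and settle in different wells. We therefore do not construct the coupling directly. Let $A$ be the Lipschitz constant of the map from the starting point to the law of the path, for an exponentially weighted uniform distance. By a coupling by change of measure, $A$ is controlled by the fluctuations of conditional expectations of Lipschitz functionals. The Poincar\'e inequality bounds these fluctuations by a multiple of $A$, which is circular. The main step (Lemmas \ref{L3} and \ref{L4}) improves this bound, in $L^1$, to $K_\vv+\vv A$ for any $\vv>0$, by deforming paths while keeping their endpoint fixed. This yields a bound on $A$ independent of the horizon.

Several of our tools are borrowed. They are the step by step coupling of \cite{Ma,DGW}, the coupling by change of measure of \cite{ATW,W11}, the weighted form of Harris' argument in \cite{HM}, Kuwada's duality \cite{Ku}, and the estimates on stochastic convolutions in \cite{SZ1}.

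Section 2 contains a general theorem for Markov processes. In Section 3 we verify its assumptions for \eqref{1.1} and give examples.

\section{A general result}

Let $(E,\rho)$ be a complete separable geodesic space, for instance a separable Banach space. Put $E_T:=C([0,T];E)$ for $0\le T<\infty$, and let $E_\infty:=C([0,\infty);E)$ carry the topology of locally uniform convergence. The coordinate process is denoted by $X_t$ and its natural filtration by $\F_t$.

Let $\{P^x\}_{x\in E}$ be the laws on $E_\infty$ of a time-homogeneous Markov process, with expectations $\E^x$ and transition kernel $P_t(x,\cdot)$. For $\mu\in\Pb(E)$ let $P^\mu:=\int_EP^x\mu(\dd x)$. The projections of $P^x$ and $P^\mu$ to $E_T$ are denoted by $P^{x,T}$ and $P^{\mu,T}$. For $T\le\infty$, $\gamma>0$ and $N\in\N\cup\{\infty\}$ we use the distances
\begin{gather*}
\rho_T(\xi,\eta):=\sup_{t\le T}\rho(\xi_t,\eta_t),\qquad \rho_{\gamma,T}(\xi,\eta):=\sup_{t\le T}\e^{\gamma t}\rho(\xi_t,\eta_t),\\
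\bar\rho_N(\xi,\eta):=\bigg(\sum_{0\le n<N}\ \sup_{t\in[n,n+1]}\rho(\xi_t,\eta_t)^2\bigg)^{1/2}\ge\rho_N(\xi,\eta).
\end{gather*}
On $E_\infty$ they may take the value $\infty$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Our assumptions are the following.

\begin{itemize}
\item[{\bf (A1)}] There exist $c_1,c_2>0$ such that, for all $x,y\in E$, the measure $P^{x,1}$ satisfies $T_2(c_1)$ for $\rho_1$, and $\W_{\rho_1}(P^{x,1},P^{y,1})^2\le c_2\rho(x,y)^2$.

\item[{\bf (A2)}] There exists an increasing function $\kappa:(0,\infty)\to[1,\infty)$ with the following property. For each $x\in E$, some probability space carries $E_1$-valued random variables $\{Y^{x,y}\}_{y\in E}$ and real random variables $\{\ell^{x,y}\}_{y\in E}$ such that $\ell^{x,x}=0$,
\begin{equation}\label{C1}
Y_1^{x,y}=Y_1^{x,x}\ \text{a.s.},\qquad \E\big[\e^{\ell^{x,y}}G(Y^{x,y})\big]=P^{y,1}(G)
\end{equation}
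for all $y\in E$ and all bounded measurable $G$, and
\begin{equation}\label{C2}
\begin{split}
&\|\rho_1(Y^{x,y},Y^{x,z})\|_4+\|\ell^{x,y}-\ell^{x,z}\|_4\le\kappa(r)\rho(y,z),\\
&|\E\,\ell^{x,y}|\le\kappa(r)\rho(x,y)^2
\end{split}
\end{equation}
whenever $\rho(x,y)\vee\rho(x,z)\le r$.

\item[{\bf (A3)}] There exists $S\ge1$ such that
$$\int_{E\times E}\rho(y,z)\,P_n(x,\dd y)P_n(x,\dd z)\le S,\quad x\in E,\ n\in\N.$$
\end{itemize}

Condition {\bf (A1)} is the hypothesis of \cite[Theorem 2.1]{WZ} for $T=1$. Condition {\bf (A2)} asks for a coupling by change of measure which is locally Lipschitz in the starting point. Only {\bf (A3)} involves large times, and it does not compare different starting points.

\begin{thm}\label{T1}
Assume {\bf (A1)}--{\bf (A3)}. There exist $\gamma,C>0$, depending only on $c_1,c_2,\kappa$ and $S$, such that the following assertions hold.
\begin{enumerate}
\item[$(1)$] $\W_{\rho_{\gamma,\infty}}(P^x,P^y)\le C\rho(x,y)$ for all $x,y\in E$.
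\item[$(2)$] If $\mu\in\Pb(E)$ satisfies $T_2(c_0)$ for some $c_0\ge0$, then
\begin{equation}\label{TCI}
\W_{\bar\rho_\infty}(Q,P^\mu)^2\le C(1+c_0)H(Q|P^\mu),\quad Q\in\Pb(E_\infty).
\end{equation}
Conversely, if $P^\mu$ satisfies $T_2(c)$ for $\bar\rho_\infty$, or merely for $\rho_\infty$, then $\mu$ satisfies $T_2(c)$.
\end{enumerate}
\end{thm}

We first collect some standard facts. The inequality $T_2(c)$ passes to the image of a measure under a $1$-Lipschitz map, as one sees by composing densities with the map. Optimal couplings can be chosen measurably in a parameter \cite[Corollary 5.22]{V}. Next, let $Q,\tilde Q\in\Pb(E_\infty)$ have projections $Q^N,\tilde Q^N$ to $E_N$, and let $d_N$ stand for $\bar\rho_N$ or for $\rho_{\gamma,N}$. Then
\begin{equation}\label{LIM}
\W_{d_\infty}(Q,\tilde Q)=\sup_{N\in\N}\W_{d_N}(Q^N,\tilde Q^N).
\end{equation}
Indeed, extend optimal couplings of $Q^N,\tilde Q^N$ to couplings of $Q,\tilde Q$. These form a tight family. Under any limit point, the $L^2$ norm of each $d_N$ is at most the right hand side, and $d_N\uparrow d_\infty$. The reverse inequality is clear.

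For a Lipschitz function $f$ on a metric space with distance $d$, put
$$|\nabla f|_s(\xi):=\sup_{0<d(\xi,\eta)<s}\frac{|f(\eta)-f(\xi)|}{d(\xi,\eta)},\qquad |\nabla f|:=\lim_{s\downarrow0}|\nabla f|_s,$$
with $\sup\emptyset=0$. These functions are Borel and bounded by $\Lip(f)$, and
\begin{equation}\label{SL}
|f(\eta)-f(\xi)|\le|\nabla f|_s(\xi)\,d(\xi,\eta)+s^{-1}\Lip(f)\,d(\xi,\eta)^2.
\end{equation}
As is well known, $T_2(c)$ for $\nu$ implies the Poincar\'e inequality
\begin{equation}\label{PI}
\Var_\nu(f)\le c\,\nu(|\nabla f|^2),\quad f\text{ bounded and Lipschitz}.
\end{equation}
To check it, let $\nu(f)=0$ and note that $\W_d((1+\vv f)\nu,\nu)^2\le c\vv^2\nu(f^2)$ for small $\vv>0$. By \eqref{SL}, $\vv\nu(f^2)\le\vv\{c\,\nu(f^2)\nu(|\nabla f|_s^2)\}^{1/2}+O(\vv^2)$. Divide by $\vv$, and let $\vv\downarrow0$ and then $s\downarrow0$.

For $N\in\{0,1,\dots,\infty\}$, let $A_{\gamma,N}$ be the smallest element of $[1,\infty]$ such that
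$$\W_{\rho_{\gamma,N}}(P^{x,N},P^{y,N})\le A_{\gamma,N}\,\rho(x,y),\quad x\ne y.$$
It is nondecreasing in $N$, and $A_{\gamma,\infty}=\sup_{N<\infty}A_{\gamma,N}$ by \eqref{LIM}. The first lemma reduces Theorem \ref{T1} to a bound on this quantity. Its proof repeats the split of \cite{BWY,WZ} at every integer time, in the spirit of \cite{Ma,DGW}.

\begin{lem}\label{L1}
Assume {\bf (A1)} and let $\gamma>0$. Then $A_{\gamma,N}\le\e^{\gamma N}(\sum_{k=0}^Nc_2^k)^{1/2}$ for $N<\infty$. If $\mu$ satisfies $T_2(c_0)$, then for $N\in\N\cup\{\infty\}$ with $A_{\gamma,N}<\infty$,
\begin{equation}\label{GL}
\W_{\bar\rho_N}(Q,P^{\mu,N})^2\le(c_0\vee c_1)\Big(1+\frac{A_{\gamma,N}}{1-\e^{-\gamma}}\Big)^2H(Q|P^{\mu,N}),\quad Q\in\Pb(E_N).
\end{equation}
\end{lem}

\begin{proof}
The first assertion follows by using optimal couplings for $\rho_1$ on successive unit intervals. For \eqref{GL}, by \eqref{LIM} and since projections decrease entropy, we may assume that $N$ and $H(Q|P^{\mu,N})$ are finite.

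Let $\nu$ be the law of $X_0$ under $Q$. For $1\le k\le N$, let $Q_k$ be the conditional law under $Q$ of $(X_{k-1+t})_{t\in[0,1]}$ given $\F_{k-1}$. The chain rule for the entropy reads
$$H(Q|P^{\mu,N})=\sum_{k=0}^Nh_k,\qquad h_0:=H(\nu|\mu),\quad h_k:=\int H(Q_k|P^{X_{k-1},1})\,\dd Q.$$
For $0\le k\le N$, let $Q^{(k)}$ be the law of the path which follows $Q$ up to time $k$ and the Markov dynamics afterwards. Then $Q^{(N)}=Q$. Put $Q^{(-1)}:=P^{\mu,N}$.

For $k\ge1$ we couple $Q^{(k)}$ with $Q^{(k-1)}$ as follows. The two paths agree up to time $k-1$. On $[k-1,k]$ they follow an optimal coupling of $Q_k$ and $P^{X_{k-1},1}$ for $\rho_1$. After time $k$ they follow an optimal coupling, for $\rho_{\gamma,N-k}$, of the Markov laws issued from their positions at time $k$. For $k=0$ we start from an optimal coupling of $\nu$ and $\mu$ and continue in the same way.

Put $a_k:=\{(c_0\vee c_1)h_k\}^{1/2}$. In the $k$-th coupling, the $L^2$ norm of the uniform distance over $[n,n+1]$ is at most $m_{n-k}a_k$, where
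$$m_i:=0\ \ (i<-1),\qquad m_{-1}:=1,\qquad m_i:=A_{\gamma,N}\e^{-\gamma i}\ \ (i\ge0).$$
Glue these couplings together. By Minkowski's inequality and Young's convolution inequality,
$$\W_{\bar\rho_N}(Q,P^{\mu,N})^2\le\sum_n\Big(\sum_km_{n-k}a_k\Big)^2\le\Big(\sum_im_i\Big)^2\sum_ka_k^2,$$
which is \eqref{GL}.
\end{proof}

We next derive a Lyapunov condition, with a moving center, from {\bf (A2)} and {\bf (A3)}. Put $p(r):=\frac1{16}\e^{-16r\kappa(r)}$. If $\rho(x,y)\le r$, then $\PP(\ell^{x,y}<-16r\kappa(r))\le\frac1{16}$ by \eqref{C2}. So \eqref{C1} gives, for any Borel set $B\subset E_1$,
\begin{equation}\label{MIN}
\rho(x,y)\le r,\quad\PP(Y^{x,y}\in B)\ge\tfrac18\quad\Longrightarrow\quad P^{y,1}(B)\ge p(r).
\end{equation}

\begin{lem}\label{L2}
Assume {\bf (A2)} and {\bf (A3)}. There exists $n_0\in\N$, depending only on $\kappa$ and $S$, with the following property. For each $y\in E$ there are points $z_j\in E$ such that $V_j:=\rho(X_j,z_j)$ satisfies
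\begin{equation}\label{LY}
\E^yV_j\le S,\qquad \E^y[V_{j+n}|\F_j]\le\tfrac12V_j+6S,\qquad j,n\in\N,\ n\ge n_0.
\end{equation}
\end{lem}

\begin{proof}
Let $D(\alpha,\beta):=\int\rho\,\dd(\alpha\otimes\beta)$ for $\alpha,\beta\in\Pb(E)$. This quantity satisfies the triangle inequality. Put
$$D_n(x,x'):=D(P_n(x,\cdot),P_n(x',\cdot)),\qquad v_n:=\sup_B\{P_n(x,B)-P_n(x',B)\}.$$
Assume first that $\rho(x,x')\le8S$. If $P_1(x,B)\ge\frac18$, then $P_1(x',B)\ge p(8S)$ by \eqref{C1} and \eqref{MIN}. Hence $v_{n+1}\le v_n\le1-p(8S)$ for $n\ge1$. Both $P_n(x,\cdot)$ and $P_n(x',\cdot)$ dominate $(1-v_n)\nu$ for some $\nu\in\Pb(E)$. The triangle inequality through $\nu$ and {\bf (A3)} yield
\begin{equation}\label{DN}
D_n(x,x')\le\frac{2S}{1-v_n}\le\frac{2S}{p(8S)}.
\end{equation}

Suppose that $v_n>\frac12$. Then $P_n(x,\cdot)-P_n(x',\cdot)=v_n(\alpha-\beta)$ with probability measures $\alpha\le2P_n(x,\cdot)$ and $\beta\le2P_n(x',\cdot)$. By \eqref{DN} we have $D(\alpha,\beta)\le r'/2$ for $r':=16S/p(8S)$, so that $(\alpha\otimes\beta)(\rho\le r')\ge\frac12$. As above, the one-step laws from two points at distance at most $r'$ differ by at most $1-p(r')$ on every set. Therefore $v_{n+1}\le(1-\frac12p(r'))v_n$.

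It follows that $v_n\le\frac12$ for all $n\ge n_0$, where $n_0$ depends only on $\kappa$ and $S$. For these $n$, \eqref{DN} gives $D_n(x,x')\le4S$. For arbitrary $x,x'$, we cut a geodesic into $\lfloor\rho(x,x')/(8S)\rfloor+1$ pieces of length at most $8S$ and obtain
$$D_n(x,x')\le\tfrac12\rho(x,x')+4S,\quad n\ge n_0.$$

By {\bf (A3)} we can choose $z_j$ with $\E^y\rho(X_j,z_j)\le S$. For $n\ge n_0$ and $x\in E$,
$$D(P_n(x,\cdot),\delta_{z_{j+n}})\le\int_ED_n(x,x')P_j(y,\dd x')+S\le\tfrac12\{\rho(x,z_j)+S\}+5S.$$
The Markov property now gives \eqref{LY}.
\end{proof}

For the rest of this section we assume {\bf (A1)}--{\bf (A3)}. Fix $N\in\N$, $\gamma\in(0,1]$, $y\in E$ and a bounded Lipschitz function $F$ on $(E_N,\rho_{\gamma,N})$. Write
$$A:=A_{\gamma,N}<\infty,\qquad\EE:=\big\{P^{y,N}(|\nabla F|^2)\big\}^{1/2}.$$
A constant is called \emph{universal} if it depends only on $c_1,c_2,\kappa,S$ and on its displayed parameters. In particular, it does not depend on $N,\gamma,y$ or $F$.

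Let $\omega\oplus\eta$ denote the concatenation of $\omega\in E_j$ with a path $\eta$ such that $\eta_0=\omega_j$. For $0\le j\le N$ and $\omega\in E_j$, define
\begin{align*}
F_j(\omega)&:=\int F(\omega\oplus\eta)\,P^{\omega_j,N-j}(\dd\eta),\\
\Gamma_j(\omega)&:=\Big(\int|\nabla F|^2(\omega\oplus\eta)\,P^{\omega_j,N-j}(\dd\eta)\Big)^{1/2}.
\end{align*}
Define $\Gamma_{j,s}$ in the same way with $|\nabla F|_s$, so that $\Gamma_{j,s}\downarrow\Gamma_j$ boundedly as $s\downarrow0$. We also regard these functions as functions on $E_\infty$. Under $P^y$, both $(F_j)$ and $(\Gamma_j^2)$ are martingales, and $\E^y\Gamma_j^2=\EE^2$. Slopes of the functions $F_j$, and of other functions on $E_j$, are taken with respect to $\rho_j$.

Let $\omega,\omega'\in E_j$, and couple their continuations optimally for $\rho_{\gamma,N-j}$. The $\rho_{\gamma,N}$-distance of the two concatenated paths has $L^2$ norm at most $2A\e^{\gamma j}\rho_j(\omega,\omega')$. Hence $F_j$ is Lipschitz, and \eqref{SL} gives $|\nabla F_j|\le2A\e^{\gamma j}\Gamma_j$. For $\omega\in E_{j-1}$, apply \eqref{PI} to the measure $P^{\omega_{j-1},1}$ and the function $\eta\mapsto F_j(\omega\oplus\eta)$ on $\{\eta\in E_1:\eta_0=\omega_{j-1}\}$. This gives $\E^y(F_j-F_{j-1})^2\le4c_1\e^{2\gamma j}A^2\EE^2$, and so
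\begin{equation}\label{L2B}
\big\{\E^y(F_j-F_0)^2\big\}^{1/2}\le2\sqrt{c_1j}\,\e^{\gamma j}A\,\EE,\quad1\le j\le N.
\end{equation}
If $\omega_j=\omega_j'$, we can use the same continuation for both paths. Then \eqref{SL} gives an estimate which does not contain $A$:
\begin{equation}\label{FIX}
|F_j(\omega')-F_j(\omega)|\le\e^j\,\Gamma_{j,s}(\omega)\rho_j(\omega,\omega')+s^{-1}\e^{2j}\Lip(F)\rho_j(\omega,\omega')^2.
\end{equation}

To make use of \eqref{FIX}, we steer all paths to a common random endpoint. With $z_j$ from Lemma \ref{L2}, define for $1\le j<N$ and $\omega\in E_j$
$$Z^\omega:=\omega\oplus Y^{z_j,\omega_j}\in E_{j+1},\qquad\ell^\omega:=\ell^{z_j,\omega_j},\qquad q_{j,a}(\omega):=\PP\big(F_{j+1}(Z^\omega)>a\big).$$
By \eqref{C2} the law of $Z^\omega$ is weakly continuous in $\omega$, so $q_{j,a}$ is measurable.

\begin{lem}\label{L3}
For $1\le j<N$ and $\delta>0$ there is a universal constant $K(j,\delta)$ such that $\E^yq_{j,0}\le\frac12$ implies
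$$P^y\big(q_{j,a}>\tfrac78\big)\le\delta\quad\text{for all }a>K(j,\delta)\EE.$$
\end{lem}

\begin{proof}
By Lemma \ref{L1}, applied with $\gamma=1$ and $c_0=0$, the measure $P^{y,j}$ satisfies \eqref{PI} for $\rho_j$ with a universal constant $\Lambda_j$. Choose $r>0$ such that $S/r+144\Lambda_j/r^2\le\delta$, and set
$$\bar\kappa:=\kappa(3r),\qquad M:=8r\bar\kappa,\qquad K(j,\delta):=2r\bar\kappa\,\e^{j+1+M}.$$
Let $\theta(t):=(t\vee0)\wedge1$ and $\chi(t):=\theta(2-t)$. For $a>K(j,\delta)\EE$ define
$$\tilde U(\omega):=\E\Big[\chi\Big(\frac{|\ell^\omega|}M\Big)\,\theta\Big(\frac{F_{j+1}(Z^\omega)}a\Big)\Big],\qquad U(\omega):=\chi\Big(\frac{V_j(\omega)}r\Big)\tilde U(\omega).$$
Then $0\le U\le q_{j,0}$, so that $\E^yU\le\frac12$.

If $V_j(\omega)\vee V_j(\omega')\le3r$, then \eqref{C2} implies $\|\rho_{j+1}(Z^\omega,Z^{\omega'})\|_2\le2\bar\kappa\rho_j(\omega,\omega')$ and
$$|\tilde U(\omega')-\tilde U(\omega)|\le\frac{\bar\kappa}M\rho_j(\omega,\omega')+\frac1a\E\Big[1_{\{|\ell^\omega|\le2M\}}\big|F_{j+1}(Z^{\omega'})-F_{j+1}(Z^\omega)\big|\Big].$$
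Thus $\tilde U$ is Lipschitz on $\{V_j\le3r\}$. Since $U$ is bounded and vanishes on $\{V_j\ge2r\}$, it is Lipschitz on $E_j$.

By \eqref{C1}, the paths $Z^\omega$ and $Z^{\omega'}$ have the same endpoint a.s., so \eqref{FIX} applies to them. Also by \eqref{C1},
$$\E\big[1_{\{|\ell^\omega|\le2M\}}\Gamma_{j+1}(Z^\omega)^2\big]\le\e^{2M}\E\big[\e^{\ell^\omega}\Gamma_{j+1}(Z^\omega)^2\big]=\e^{2M}\Gamma_j(\omega)^2.$$
We use the Schwarz inequality, let $\omega'\to\omega$, and then let $s\downarrow0$. The result is
$$|\nabla U|\le\frac1r+\frac{\bar\kappa}M+\frac{2\bar\kappa\,\e^{j+1+M}}a\Gamma_j\le\frac2r+\frac{K(j,\delta)}{ra}\Gamma_j.$$
Hence $\E^y|\nabla U|^2\le9/r^2$. The Poincar\'e and Chebyshev inequalities give $P^y(U>\frac34)\le144\Lambda_j/r^2$.

Finally, if $V_j(\omega)\le r$, then
$$U(\omega)\ge q_{j,a}(\omega)-\PP(|\ell^\omega|>M)\ge q_{j,a}(\omega)-\tfrac18.$$
Therefore $P^y(q_{j,a}>\frac78)\le P^y(V_j>r)+P^y(U>\frac34)\le\delta$.
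\end{proof}

\begin{lem}\label{L4}
For every $\vv>0$ there are universal constants $J_\vv\in\N$ and $K_\vv>0$ such that, if $N\ge J_\vv$ and $\gamma\le1/J_\vv$, then
$$\E^y|F_1-F_0|\le(K_\vv+\vv A)\,\EE.$$
\end{lem}

\begin{proof}
We may assume that $F_0(y)=0$. Put $R:=48S$ and $p:=p(R)$. For an integer $k\ge1$ to be chosen below, let
$$J:=2kn_0+1,\qquad\delta:=k^{-1}(1-p/2)^k,\qquad K:=\max_{1\le j<J}K(j,\delta).$$
Suppose that $N\ge J$ and $\gamma\le1/J$, and let $a>K\EE$.

For each $j\in\{n_0,2n_0,\dots,2kn_0\}$, the condition $\E^yq_{j,0}\le\frac12$ holds for at least one of the functions $F$ and $-F$. The assertion is unchanged when $F$ is replaced by $-F$. So we may assume that the condition holds for $F$ at $k$ of these times, say $j_1<\dots<j_k$. Put $j_{k+1}:=j_k+n_0$, and define events $B_i\in\F_{j_i}$ by
$$B_1:=E_\infty,\qquad B_{i+1}:=B_i\cap\{q_{j_i,a}\le\tfrac78\}\cap\{F_{j_i+1}>a\},\quad1\le i\le k.$$
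By \eqref{MIN} and the Markov property,
$$P^y(F_{j+1}\le a\,|\,\F_j)\ge p\quad\text{on }\{q_{j,a}\le\tfrac78,\ V_j\le R\}.$$
Together with \eqref{LY}, this shows that $\pi_i:=P^y(B_i)$ and $m_i:=\E^y[V_{j_i}1_{B_i}]$ satisfy
$$\pi_{i+1}\le(1-p)\pi_i+\frac pRm_i,\qquad m_{i+1}\le\frac12m_i+6S\pi_i.$$
With $\beta:=p/(12S)$, and since $p\le\frac1{16}$, we obtain
$$\pi_{i+1}+\beta m_{i+1}\le\Big(1-\frac p2\Big)\pi_i+\frac34\beta m_i\le\Big(1-\frac p2\Big)(\pi_i+\beta m_i).$$
As $\pi_1+\beta m_1\le2$, it follows that $\pi_{k+1}\le2(1-p/2)^k$. By Lemma \ref{L3}, the event $B:=\{F_j>a\text{ for all }1\le j\le J\}$ therefore satisfies
$$P^y(B)\le\pi_{k+1}+k\delta\le3(1-p/2)^k.$$

Let $\tau:=\inf\{j\ge1:F_j\le a\}\wedge J$. Then $F_\tau\le a+|F_J|1_B$ and $F_1=\E^y[F_\tau|\F_1]$. Since $\E^yF_1=0$, the Schwarz inequality and \eqref{L2B} give
$$\E^y|F_1|=2\E^yF_1^+\le2a+4\e\sqrt{3c_1(2kn_0+1)}\,(1-p/2)^{k/2}A\,\EE.$$
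Choose $k$ so that the coefficient of $A\EE$ is at most $\vv$, and let $a\downarrow K\EE$. The lemma follows with $J_\vv=J$ and $K_\vv=2K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\kappa_1:=\kappa(1)$, and define $\vv$ by $2\e\kappa_1^2\sqrt{c_1}\,\vv=\frac1{16}$. Take $\gamma:=1/J_\vv$ and any integer $N\ge J_\vv$.

(a) We first estimate the slope at $y$ of the function $F_0(x)=P^{x,N}(F)$. We may again assume that $F_0(y)=0$. For $x\in E$ with $\rho(x,y)\le1$, write $Y:=Y^{x,y}$ and $\ell:=\ell^{x,y}$. By \eqref{C1} we have $\E[\e^\ell F_1(Y)]=0$ and $\E F_1(Y^{x,x})=F_0(x)$. Hence
\begin{equation}\label{DEC}
F_0(x)=\E[F_1(Y^{x,x})-F_1(Y)]-\E[\ell F_1(Y)]-\E[(\e^\ell-1-\ell)F_1(Y)].
\end{equation}
Since $\e^\ell-1-\ell\ge0$ and $\E\,\e^\ell=1$, \eqref{C2} gives
$$\E|\e^\ell-1-\ell|=-\E\,\ell\le\kappa_1\rho(x,y)^2.$$
So the last term in \eqref{DEC} is $O(\rho(x,y)^2)$. Moreover $\E|\e^\ell-1|\to0$ as $x\to y$, so the law of $Y$ tends to $P^{y,1}$ in total variation.

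We apply \eqref{FIX} to the first term in \eqref{DEC} and H\"older's inequality to the second. For fixed $s>0$ this yields
$$|F_0(x)|\le\kappa_1\rho(x,y)\big\{\e\|\Gamma_{1,s}(Y)\|_2+\|F_1(Y)\|_{4/3}\big\}+O(\rho(x,y)^2).$$
Let $x\to y$ and then $s\downarrow0$. By the inequality $\|\cdot\|_{4/3}\le\|\cdot\|_1^{1/2}\|\cdot\|_2^{1/2}$, Lemma \ref{L4} and \eqref{L2B},
\begin{equation}\label{GR}
|\nabla F_0|(y)\le\kappa_1\Big\{\e+\big(2\e\sqrt{c_1}\,A(K_\vv+\vv A)\big)^{1/2}\Big\}\EE\le\Big(K'+\frac A2\Big)\EE,
\end{equation}
where $K':=\e\kappa_1+2\e\kappa_1^2\sqrt{c_1}K_\vv\ge1$. This holds for every $y$ and every bounded Lipschitz $F$.

(b) We now follow the duality argument of \cite{Ku}. Let
$$\mathcal Q_tF(\xi):=\inf_{\eta\in E_N}\Big\{F(\eta)+\frac{\rho_{\gamma,N}(\xi,\eta)^2}{2t}\Big\},\quad t>0,\qquad\mathcal Q_0F:=F.$$
For a bounded Lipschitz function $F$ on a metric space, the function $(t,\xi)\mapsto\mathcal Q_tF(\xi)$ is bounded and Lipschitz. Its right derivative in time satisfies
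\begin{equation}\label{HJ}
\partial_t^+\mathcal Q_tF(\xi)\le-\tfrac12|\nabla\mathcal Q_tF|^2(\xi)\quad\text{for all }t>0\text{ and all }\xi,
\end{equation}
see \cite[Section 3]{AGS}.

Let $(x_s)_{s\in[0,1]}$ be a constant speed geodesic from $x$ to $y$, and put $\Phi(s,t):=P^{x_s,N}(\mathcal Q_tF)$. Since $A<\infty$, the function $\Phi$ is Lipschitz. Write $g_t^2:=P^{x_t,N}(|\nabla\mathcal Q_tF|^2)$ and $A':=K'+A/2$. By \eqref{HJ}, Fatou's lemma, and \eqref{GR} applied to $\mathcal Q_tF$, we have for every $t\in(0,1]$
$$\limsup_{h\downarrow0}\frac{\Phi(t,t+h)-\Phi(t-h,t)}h\le-\frac12g_t^2+A'\rho(x,y)g_t\le\frac12A'^2\rho(x,y)^2.$$
These difference quotients are bounded. So another application of Fatou's lemma gives
$$\Phi(1,1)-\Phi(0,0)=\lim_{h\downarrow0}\int_h^1\frac{\Phi(t,t+h)-\Phi(t-h,t)}h\,\dd t\le\frac12A'^2\rho(x,y)^2.$$
The left hand side equals $P^{y,N}(\mathcal Q_1F)-P^{x,N}(F)$. By Kantorovich duality, its supremum over bounded Lipschitz $F$ is $\frac12\W_{\rho_{\gamma,N}}(P^{x,N},P^{y,N})^2$.

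(c) We have shown that $A\le K'+A/2$. As $A$ is finite, $A_{\gamma,N}\le2K'$ for all $N\ge J_\vv$, and hence $A_{\gamma,\infty}\le2K'$. This is assertion (1), and \eqref{TCI} follows from Lemma \ref{L1}. As in \cite{WZ}, the converse in (2) holds because $\xi\mapsto\xi_0$ is $1$-Lipschitz and maps $P^\mu$ to $\mu$.
\end{proof}

\section{TCI for stochastic reaction diffusion equations on the infinite time interval}

Let $E:=\{f\in C([0,1]):f(0)=f(1)=0\}$, with the uniform norm $\|\cdot\|$ and $\rho(f,g):=\|f-g\|$. Let $G_t$ be the semigroup generated by $\frac12\Delta$ on $[0,1]$ with Dirichlet boundary condition, and let $G_t(x,y)$ be its kernel. Let $W$ be a space-time white noise. A solution of \eqref{1.1} is a continuous adapted $E$-valued process such that
\begin{equation}\label{MILD}
u_t=G_tu_0+\int_0^tG_{t-s}b(u_s)\,\dd s+\int_0^t\!\!\int_0^1G_{t-s}(\cdot,y)\sigma(u_s(y))\,W(\dd s,\dd y),
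\end{equation}
where $u_0$ is independent of $W$. This is equivalent to the weak formulation with test functions \cite{Wa}. We use two assumptions.

\begin{itemize}
\item[{\bf (H1)}] $\sigma$ is bounded and Lipschitz. The function $b$ is locally Lipschitz, and for some $K\ge0$ one has $b(r)-b(s)\le K(r-s)$ for all $r\ge s$.
\item[{\bf (H2)}] $\inf_{\R}|\sigma|>0$.
\end{itemize}

Condition {\bf (H1)} is weaker than the hypothesis of \cite[Theorem 3.1]{WZ}. As we recall after Lemma \ref{L6}, it ensures that \eqref{MILD} has a unique solution, which is a Markov process. We write $u^f$ for the solution with $u_0=f\in E$, and keep the notation of Section 2.

\begin{thm}\label{T2}
Assume {\bf (H1)}.
\begin{enumerate}
\item[$(1)$] For $0<T<\infty$ and $\mu\in\Pb(E)$, the measure $P^{\mu,T}$ satisfies a TCI for $\rho_T$ if and only if $\mu$ satisfies a TCI for $\rho$.
\item[$(2)$] If {\bf (H2)} also holds, then the following statements are equivalent.
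\begin{enumerate}
\item[{\rm(i)}] $\displaystyle\sup_{f\in E,\ t\ge0}\ \int_0^1\Var\big(u_t^f(x)\big)\,\dd x<\infty$.
\item[{\rm(ii)}] There exist $\gamma,C>0$ such that, for all $f,g\in E$, some coupling $(\xi,\eta)$ of $P^f$ and $P^g$ satisfies
$$\E\Big[\sup_{t\ge0}\e^{2\gamma t}\|\xi_t-\eta_t\|^2\Big]\le C^2\|f-g\|^2.$$
\item[{\rm(iii)}] There exists $C>0$ such that, for every $c_0\ge0$ and every $\mu\in\Pb(E)$ satisfying $T_2(c_0)$,
$$\W_{\bar\rho_\infty}(Q,P^\mu)^2\le C(1+c_0)H(Q|P^\mu),\quad Q\in\Pb(E_\infty).$$
\item[{\rm(iv)}] There exists $C>0$ such that $P^{f,T}$ satisfies $T_2(C)$ for $\rho_T$, for all $f\in E$ and $T<\infty$.
\end{enumerate}
When these statements hold, $P^\mu$ satisfies a TCI for $\bar\rho_\infty$, or for $\rho_\infty$, if and only if $\mu$ satisfies a TCI for $\rho$.
\end{enumerate}
\end{thm}

Part (1) contains \cite[Theorem 3.1]{WZ}, and is obtained by adapting the arguments of \cite{SZ1,WZ} to one-sided Lipschitz drifts. The main assertion is part (2). We begin with two estimates on linear equations. For a process $w$ we write $w_t^*:=\sup_{s\le t}\|w_s\|$.

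\begin{lem}\label{L5}
Let $K\ge0$, and let $c\le K$ be a bounded measurable function on $[0,T]\times[0,1]$. Suppose that $w,z\in E_T$ satisfy $w_t=G_tw_0+\int_0^tG_{t-s}(c_sw_s)\,\dd s+z_t$. Then
$$|w_t|\le\e^{Kt}\big(G_t|w_0|+2z_t^*\big),\quad t\in[0,T].$$
\end{lem}

\begin{proof}
Put $m:=K-c\ge0$ and $v:=w-z$. Then $v$ is the mild solution of
$$\partial_tv=\tfrac12\Delta v-mv+(Kw-mz),\qquad v_0=w_0.$$
Let $B$ be a Brownian motion started at $x$, let $\zeta$ be its exit time from $(0,1)$, and put $I_s:=\int_0^sm_{t-r}(B_r)\,\dd r$ for $s\le t\wedge\zeta$. The Feynman--Kac formula gives
$$v_t(x)=\E\bigg[1_{\{t<\zeta\}}\e^{-I_t}w_0(B_t)+\int_0^{t\wedge\zeta}\e^{-I_s}(Kw-mz)_{t-s}(B_s)\,\dd s\bigg].$$
Since $\int_0^{t\wedge\zeta}\e^{-I_s}m_{t-s}(B_s)\,\dd s\le1$, we obtain
$$|w_t|\le G_t|w_0|+2z_t^*+K\int_0^tG_{t-s}|w_s|\,\dd s.$$
Iterating this inequality proves the lemma.
\end{proof}

For a bounded predictable field $\Theta$, let
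$$I(\Theta)_t:=\int_0^t\!\!\int_0^1G_{t-s}(\cdot,y)\Theta_s(y)\,W(\dd s,\dd y).$$
By \cite[Propositions 3.1 and 3.4]{SZ1}, for $p\in\{2,12\}$ and $\vv>0$ there is a constant $C_\vv$ such that
\begin{equation}\label{SC}
\E\big[(I(\Theta)_t^*)^p\big]\le\vv\,\E\big[(\Theta_t^*)^p\big]+C_\vv\int_0^t\E\big[(\Theta_s^*)^p\big]\,\dd s,\quad t\in[0,1].
\end{equation}

\begin{lem}\label{L6}
Let $T\le1$, $p\in\{2,12\}$ and $K,L\ge0$. Let $w$ be a continuous adapted $E$-valued process with deterministic $w_0$ such that
$$w_t=G_tw_0+\int_0^tG_{t-s}(c_sw_s+\varphi_s)\,\dd s+I(\Theta)_t,\quad t\le T.$$
Assume that $c\le K$, that $c$ is bounded along almost every path, and that $\Theta$ is bounded with $|\Theta|\le L|w|$. Then
$$\E\big[(w_T^*)^p\big]\le C\Big(\|w_0\|^p+\E\|\varphi\|^p_{L^2([0,T]\times[0,1])}\Big),$$
where $C$ depends only on $K$ and $L$.
\end{lem}

\begin{proof}
We may assume that the right hand side is finite. Since $\int_0^1\!\int_0^1G_s(x,y)^2\,\dd y\,\dd s\le1$, Lemma \ref{L5} and the Schwarz inequality give
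$$w_t^*\le\e^K\big(\|w_0\|+2\|\varphi\|_{L^2}+2I(\Theta)_t^*\big).$$
As $\Theta$ is bounded, \eqref{SC} shows that $\E[(w_T^*)^p]<\infty$. Now use \eqref{SC} with $\Theta^*\le Lw^*$ and a small $\vv$, and apply Gronwall's lemma.
\end{proof}

For two processes $u,v$ we write $b(u)-b(v)=c^{u,v}(u-v)$, with $c^{u,v}:=0$ where $u=v$. Under {\bf (H1)}, $c^{u,v}\le K$, and $c^{u,v}$ is bounded along continuous paths on bounded time intervals.

Well-posedness follows in the usual way. The truncated drift $b((-n)\vee r\wedge n)$ is Lipschitz and satisfies {\bf (H1)} with the same $K$. The corresponding equation has a unique solution $u^n$ \cite{Wa}, and Lemma \ref{L5} gives
$$(u^n)_1^*\le\e^K\big(\|f\|+2|b(0)|+2I(\sigma(u^n))_1^*\big).$$
By \eqref{SC}, the right hand side is bounded in $L^{12}$ uniformly in $n$. So there is no explosion. By localization and iteration in time we get a pathwise unique strong solution. It is unique in law and Markov, and $(u^f)_T^*\in L^{12}$ for all $T<\infty$.

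\begin{proof}[Proof of Theorem \ref{T2}]
(a) \emph{Verification of {\bf (A1)} under {\bf (H1)}.} Lemma \ref{L6} for $w=u^f-u^g$ gives the second condition in {\bf (A1)}.

For the first one, let $Q\in\Pb(E_1)$ have finite entropy with respect to $P^{f,1}$, and put $\dd\Q:=\frac{\dd Q}{\dd P^{f,1}}(u^f)\,\dd\PP$. By \cite{KS} (see also \cite[Lemma 4.1]{SZ1}), there is an adapted field $h$ such that $\tilde W:=W-h\,\dd t\,\dd x$ is a white noise under $\Q$ and
$$H(Q|P^{f,1})=\tfrac12\E_\Q\|h\|^2_{L^2([0,1]^2)}.$$
Let $v$ be the solution started at $f$ and driven by $\tilde W$. Under $\Q$, the pair $(u^f,v)$ is a coupling of $Q$ and $P^{f,1}$. Apply Lemma \ref{L6} under $\Q$ to $w=u^f-v$, with $p=2$ and $\varphi=\sigma(u^f)h$. This gives $T_2(c_1)$ with $c_1$ independent of $f$.

Assertion (1) now follows from Lemma \ref{L1} with an integer $N\ge T$, because the projections from $(E_N,\bar\rho_N)$ to $(E_T,\rho_T)$ and from $(E_T,\rho_T)$ to $(E,\rho)$ are $1$-Lipschitz.

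\medskip
(b) \emph{Verification of {\bf (A2)} under {\bf (H1)} and {\bf (H2)}.} We use a singular feedback of the type introduced in \cite{W11}; see \cite{Z} for its use with SPDEs. Let $k:=\sup|\sigma|/\inf|\sigma|\ge1$. Since $\sigma$ has constant sign,
\begin{equation}\label{RAT}
k\,\sigma(r)/\sigma(s)\ge1,\quad r,s\in\R.
\end{equation}
Fix $f\in E$ and write $u:=u^f$. For $g\in E$, let $Y^g$ solve on $[0,1)$
$$\dd Y_t^g=\Big\{\frac12\Delta Y_t^g+b(Y_t^g)-\frac k{1-t}(Y_t^g-u_t)\Big\}\dd t+\sigma(Y_t^g)\,\dd W_t,\quad Y_0^g=g.$$
On each interval $[0,T]$ with $T<1$ this equation is uniquely solvable by the truncation argument above. In particular $Y^f=u$.

The process $w_t=w_t^{g,g'}:=(Y_t^g-Y_t^{g'})/(1-t)$ solves
\begin{equation}\label{WEQ}
\dd w_t=\Big\{\frac12\Delta w_t+\Big(c_t+\frac{1-k}{1-t}\Big)w_t\Big\}\dd t+\frac{\sigma(Y_t^g)-\sigma(Y_t^{g'})}{1-t}\,\dd W_t,
\end{equation}
where $c:=c^{Y^g,Y^{g'}}$. The coefficient of $w_t$ is at most $K$, and the noise coefficient is bounded by $\Lip(\sigma)|w_t|$. We apply Lemma \ref{L6} on $[0,T]$ and let $T\uparrow1$ to get
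\begin{equation}\label{WB}
\Big\|\sup_{t<1}\|w_t^{g,g'}\|\Big\|_{12}\le C\|g-g'\|.
\end{equation}
Here and in the rest of this step, $C$ depends only on $K$ and $\sigma$. Taking $g'=f$, we see that $Y^g$ extends continuously to $[0,1]$ with $Y_1^g=u_1$. Moreover, $\|\rho_1(Y^g,Y^{g'})\|_{12}\le C\|g-g'\|$.

Define
$$h^g:=\frac{k\,w^{g,f}}{\sigma(Y^g)},\qquad\ell_t^g:=\int_0^t\!\!\int_0^1h_s^g(x)\,W(\dd s,\dd x)-\frac12\int_0^t\|h_s^g\|_{L^2}^2\,\dd s.$$
Then $h^f=0$, and $Y^g$ solves \eqref{MILD} with $W$ replaced by $W-h^g\,\dd t\,\dd x$. We have
$$|h^g-h^{g'}|\le C|w^{g,g'}|\,(1+|w^{g,f}|).$$
Suppose that $\|g-f\|\vee\|g'-f\|\le r$. By \eqref{WB},
$$\Big\|\sup_{t<1}\|h_t^g\|\Big\|_{12}\le C\|g-f\|,\qquad\Big\|\sup_{t<1}\|h_t^g-h_t^{g'}\|\Big\|_6\le C(1+r)\|g-g'\|.$$
The Burkholder--Davis--Gundy and H\"older inequalities then give
$$\|\ell_1^g-\ell_1^{g'}\|_4\le C(1+r)^2\|g-g'\|,\qquad|\E\,\ell_1^g|\le C\|g-f\|^2.$$
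So \eqref{C2} holds for $Y^{f,g}:=Y^g$ and $\ell^{f,g}:=\ell_1^g$, with $\kappa(r)=C(1+r)^2$.

By Girsanov's theorem and uniqueness in law, \eqref{C1} will follow once we show that $\E\,\e^{\ell_1^g}=1$. Let
$$\tau_n:=\inf\Big\{t:\int_0^t\|h_s^g\|^2_{L^2}\,\dd s\ge n\Big\}\wedge1,\qquad R_n:=\exp(\ell_{\tau_n}^g).$$
Then $\Q_n:=R_n\PP$ is a probability measure, under which $W^n:=W-1_{\{t\le\tau_n\}}h^g\,\dd t\,\dd x$ is a white noise. Rewrite \eqref{WEQ} for $g'=f$ in terms of $W^n$. For $t>\tau_n$ the coefficient of $w_t$ is unchanged. For $t\le\tau_n$ it becomes
$$c_t+\frac{1-k\,\sigma(u_t)/\sigma(Y_t^g)}{1-t},$$
which is at most $K$ by \eqref{RAT}. Thus Lemma \ref{L6} also applies under $\Q_n$, and
$$\E[R_n\log R_n]=\frac12\E_{\Q_n}\int_0^{\tau_n}\|h_s^g\|_{L^2}^2\,\dd s\le C\|g-f\|^2.$$
Hence $(R_n)$ is uniformly integrable. By \eqref{WB}, $\PP$-a.s. $\tau_n=1$ for large $n$. Therefore $\E\,\e^{\ell_1^g}=1$.

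\medskip
(c) \emph{Statement {\rm(i)} implies {\bf (A3)}.} Let $u,\tilde u$ be solutions started at $f$ and driven by independent noises, and put $w:=u-\tilde u$. Apply Lemma \ref{L5} on $[n-1,n]$, with $z$ equal to the difference of the two stochastic convolutions started at time $n-1$. By \eqref{SC}, the boundedness of $\sigma$ and the bound $G_1(x,y)\le1$,
$$\E\|w_n\|\le\e^K\E\|w_{n-1}\|_{L^2}+C\le\e^K\Big(2\int_0^1\Var(u_{n-1}^f(x))\,\dd x\Big)^{1/2}+C,$$
where $C$ does not depend on $f$ or $n$. This is {\bf (A3)}.

\medskip
(d) \emph{Conclusion.} By (a)--(c) and Theorem \ref{T1}(1), statement (i) implies (ii). Statement (ii) says that $A_{\gamma,\infty}<\infty$, so it implies (iii) by Lemma \ref{L1}. Taking $\mu=\delta_f$ and $c_0=0$ and projecting to $E_T$, we see that (iii) implies (iv). If (iv) holds, we apply \eqref{PI} to truncations of the $1$-Lipschitz function $\xi\mapsto\xi_t(x)$. This gives $\Var(u_t^f(x))\le C$ for all $f,t,x$, and hence (i). The last assertion is Theorem \ref{T1}(2).
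\end{proof}

Condition (i) is easy to check, because it is insensitive to the behavior of $b$ at short distances, as the next corollary shows.

\begin{cor}\label{COR}
Assume {\bf (H1)} and {\bf (H2)}.
\begin{enumerate}
\item[$(1)$] Statements {\rm(i)--(iv)} hold if there exist $\alpha<\pi^2/2$ and $M\ge0$ such that
\begin{equation}\label{LD}
b(r)-b(s)\le\alpha(r-s)+M,\quad r\ge s.
\end{equation}
\item[$(2)$] If $b(r)-\alpha r$ is bounded for some $\alpha\in\R$, then {\rm(i)--(iv)} hold if and only if $\alpha<\pi^2/2$.
\item[$(3)$] Suppose that {\rm(i)--(iv)} hold. Then $\W_\rho(\mu P_t,\nu P_t)\le C\e^{-\gamma t}\W_\rho(\mu,\nu)$ for all $\mu,\nu\in\Pb(E)$ and $t\ge0$. There is a unique invariant probability measure $\mu_\infty$. It satisfies a TCI for the uniform distance, and the stationary law $P^{\mu_\infty}$ satisfies a TCI for $\bar\rho_\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
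(1) We may assume that $\alpha\ge0$. Let $u,\tilde u$ and $w$ be as in step (c) above. By \eqref{LD},
$$b(u)-b(\tilde u)=(c^{u,\tilde u}\wedge\alpha)\,w+\varphi\quad\text{with }|\varphi|\le M.$$
Apply Lemma \ref{L5} with $K=\alpha$, including in $z$ both the stochastic convolutions and the convolution of $\varphi$ with $G$. The norm of $G_1$ on $L^2([0,1])$ is $\e^{-\pi^2/2}$. Hence $\psi(t):=(\E\|w_t\|^2_{L^2})^{1/2}$ satisfies
$$\psi(t)\le C\quad(t\le1),\qquad\psi(t+1)\le\e^{\alpha-\pi^2/2}\psi(t)+C\quad(t\ge0),$$
with $C$ independent of $f$ and $t$. So $\psi$ is bounded uniformly in $f$, which is (i).

(2) Sufficiency follows from (1). For necessity, let $\phi(x):=\sin(\pi x)$ and
$$m_s(t):=\E\int_0^1(u_t^{s\phi}-u_t^0)(x)\phi(x)\,\dd x,\quad s>0.$$
By the weak formulation, $m_s(0)=s/2$ and $m_s'-(\alpha-\pi^2/2)m_s$ is bounded uniformly in $s$ and $t$. Hence $m_s(t)/s\to\frac12\e^{(\alpha-\pi^2/2)t}$ as $s\to\infty$. On the other hand, (ii) gives $|m_s(t)|\le C\e^{-\gamma t}s$. Letting $t\to\infty$, we conclude that $\alpha<\pi^2/2$.

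(3) The first inequality follows by integrating (ii) against a coupling of $\mu$ and $\nu$. Since $\E\|u_t^0\|^2<\infty$, the semigroup acts on the complete space of probability measures with finite second moment, and it is a strict contraction there for large $t$. The fixed point $\mu_\infty$ is invariant under the whole semigroup. For every $f$ we have $P_t(f,\cdot)\to\mu_\infty$ weakly, so there is no other invariant probability measure.

By (iv), the measures $P_t(f,\cdot)$ satisfy $T_2(C)$ with $C$ independent of $t$. This property is preserved under weak limits \cite[Lemma 2.2]{DGW}, so $\mu_\infty$ satisfies $T_2(C)$. The last assertion follows from (iii).
\end{proof}

We close with some examples. Let $b$ be a polynomial of odd degree with negative leading coefficient. Then $b'$ is bounded above, and \eqref{LD} holds with $\alpha=0$ and $M=\int_\R(b')^+$. Thus (i)--(iv) hold for the Allen--Cahn drift $b(r)=\lambda r-r^3$, for every $\lambda\in\R$ and every bounded Lipschitz $\sigma$ with $\inf|\sigma|>0$. Among the globally Lipschitz drifts treated in \cite{WZ}, the same is true for every bounded one, such as $b(r)=\lambda\sin r$. As initial distribution one may take a Dirac measure, the invariant measure, or any of the measures exhibited at the end of \cite{WZ}, which include the Brownian bridge measure and its bounded perturbations.

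In these cases $P^\mu$ satisfies $T_2(c)$ for $\bar\rho_\infty$ with some $c<\infty$. By \cite{BG}, for any $1$-Lipschitz function $\Psi$ on $E$, any $N\in\N$ and any $r>0$, each of the random variables
$$\max_{t\in[0,N]}\Psi(u_t),\qquad\frac1{\sqrt N}\int_0^N\Psi(u_t)\,\dd t$$
exceeds its mean by more than $r$ with probability at most $\e^{-r^2/c}$. We have made no attempt to optimize the dependence of $c$ on $b$ and $\sigma$.

Finally, {\bf (H2)} cannot simply be dropped from Theorem \ref{T2}(2). For $\sigma=0$ and $b(r)=\alpha r$ with $\alpha>\pi^2/2$, statements (i) and (iv) are trivially true. However, (ii) fails, and (iii) fails when $\mu$ is the law of a standard Gaussian multiple of $\sin(\pi x)$.

\end{document}
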